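# Identification With Effective Secrecy From a Short Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification under semantic effective secrecy when the eavesdropper has the better channel and the legitimate parties share $k$ secret bits. For discrete memoryless wiretap channels whose legitimate channel has no zero entries and is strictly noisier at the default distribution, the largest code size $M^*$ at block length $n$ satisfies
$$\log\log M^*=\Theta(k+\log k\,\log n),$$
uniformly in all large $k$ and $n$. The prefix-channel bound is only $O(k)$, so it has the right order precisely when $\log n=O(k/\log k)$. If the eavesdropper sees the channel input and $n$ is large compared with $k$, we also find the leading constant in terms of the maximal correlation. The converse rests on a metric entropy bound for Gaussian smoothings of distributions with bounded divergence. It also gives, up to constants, the trade-off between interactive communication and noisy shared randomness in equality testing, for every correlated finite source with full support.

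## I. Introduction

In identification (ID) [2], the receiver Bob only tests whether the sender Alice chose one particular message. This allows doubly exponentially many messages. The standard construction generates common randomness and uses it as the seed of a hash function [3]. The iterated logarithm of the code size is then about the length of the seed.

Secrecy alone does not reduce the ID capacity as long as the secrecy capacity is positive [4]. Effective secrecy [5] also requires the eavesdropper Willie to see a prescribed default distribution. Ibrahim, Ferrara and Deppe [6] gave an achievable ID rate under this requirement. Rosenberger et al. [1] improved it with a prefix channel, to the largest $I(U;Y)$ among stealthy inputs with $I(U;Y)\ge I(U;Z)$. They expected this bound to be tight and asked for new converse methods. They also noted that zero capacity leaves room for slower growth of the code size. One such regime, with covertness averaged over the messages, was determined by Zhang and Tan [7]. See [8] for a recent survey.

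We consider channels on which Willie has the advantage, and ask how much ID can be obtained from $k$ bits of secret key. Common randomness gives $\log\log M=O(k)$, however large the block length $n$ is.

Results on equality testing suggest that more is possible. With unlimited noisy shared randomness, constant communication suffices [9], [10]. Kundu and Lalonde [11] recently showed that $O_d(\ell^{1/d})$ noisy samples suffice for $\ell$-bit inputs, with communication exponential in $d$. They also showed that constant communication needs polynomially many samples. In our notation, such protocols reach the order $\log k\log n$. The standard converse truncates a Fourier expansion at degree $O(k)$ and gives $O(k\log n)$.

Here, we close this gap. Under the assumptions of Theorem 1, the answer is $\Theta(k+\log k\log n)$. Theorem 2 gives the sharp constant for long blocks when Willie sees the input, and Theorem 3 treats interactive equality testing. The codes adapt ideas from [10], [11]. The main contribution is the converse. It shows that every possible output distribution is close to a mixture of the outputs of a few diffusions with short descriptions.

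Section II gives the model, Section III the results, and Section IV an example. Section V proves the covering theorem behind the converses, and Section VI proves the main theorems. Section VII concludes.

## II. Preliminaries

Logarithms are natural, and TV denotes total variation distance. An *$\eta$-net* of a set is a finite collection that comes within distance $\eta$ of each of its elements, in TV unless stated otherwise. Constants $c,C>0$ may change from line to line. They depend on the fixed parameters, but never on $n$ or $k$.

### A. Channels

We consider a memoryless wiretap channel with marginals $W_Y,W_Z$ and default distribution $Q_Z$. Fix $P_X$ with $P_XW_Z=Q_Z$, and put $\nu=P_XW_Y$. Bob's channel is *strictly noisier at $Q_Z$* if, for some $s\in(0,1)$,
$$D(qW_Y\|\nu)\le s\,D(qW_Z\|Q_Z)\qquad\text{for all }q\in\mathcal P(\mathcal X).\tag{1}$$
For any $s\le1$, inequality (1) extends to every $P\in\mathcal P(\mathcal X^n)$:
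$$D(PW_Y^n\|\nu^n)\le s\,D(PW_Z^n\|Q_Z^n).\tag{2}$$
To see this, let $q_i$ be the law of $X_i$ given $(Y^{i-1},Z_{i+1}^n)$. By the chain rule,
$$D(PW_Z^n\|Q_Z^n)-D(PW_Y^n\|\nu^n)=\sum_i\mathbb E\big[D(q_iW_Z\|Q_Z)-D(q_iW_Y\|\nu)\big].$$
By the chain rule and convexity, $D(PW_Y^n\|\nu^n)\le\sum_i\mathbb E\,D(q_iW_Y\|\nu)$. Together these give (2).

The *maximal correlation* of $(X,Y)$ is the largest $\mathbb E[a(X)b(Y)]$ over functions with mean zero and variance one.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. The channel $T_\theta$ maps $x$ to $\theta x+\sqrt{1-\theta^2}\,G$ with $G\sim\gamma$. We write $PT_\theta$ for its output law and $T_\theta g$ for its action on functions. Nelson's inequality [13] states that
$$\|T_\theta g\|_{L^q(\gamma)}\le\|g\|_{L^p(\gamma)}\qquad\text{if }1<p\le q\le1+(p-1)/\theta^2.\tag{3}$$

### B. Identification codes and effective secrecy

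A code of size $M$ assigns to each message $m$ a law of $(K,X^n)$, where $K\in\{0,1\}^k$, and a decision set $\mathcal D_m$. Bob observes $(K,Y^n)$, and Willie observes $Z^n$. For all $m\ne m'$, we require
$$\Pr\nolimits_m[(K,Y^n)\notin\mathcal D_m]\le\lambda_1,\qquad \Pr\nolimits_m[(K,Y^n)\in\mathcal D_{m'}]\le\lambda_2,\qquad D(P_{Z^n|m}\|Q_Z^n)\le\delta.$$
Throughout, $\delta\ge0$ and $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$ are fixed.

If $K$ is uniform under every message, it is a *secret key*. If its law is arbitrary, it is the content of a *hidden link* from Alice to Bob. We write $M^*(n,k)$ for the largest code size. All results hold in both models, because our codes use a key and our converses allow a link.

## III. Results

We first record what the prefix-channel expression of [1] gives when applied to the whole block.

**Proposition 1.** *Assume (1). Let $(U,K)-X^n-(Y^n,Z^n)$ be a Markov chain with $D(P_{Z^n}\|Q_Z^n)\le\delta$ and $I(U;K,Y^n)\ge I(U;Z^n)$. Then*
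$$I(U;K,Y^n)\le\frac{2k+\delta}{1-s}.$$

*Proof.* By (2), applied conditionally on $(U,K)$,
$$I(U;K,Y^n)\le k+I(U,K;Y^n)\le k+s\big(I(U,K;Z^n)+\delta\big)\le k+s\big(I(U;K,Y^n)+k+\delta\big).\quad\square$$

The same bound holds for the entropy of any such $U$ that Bob can recover exactly. Our main result shows how far ID can exceed it.

**Theorem 1.** *Let the alphabets be finite. Assume that all entries of $W_Y$ are positive, that $I(X;Y)>0$ under $P_X$, and that (1) holds. Then, for all $n,k\ge C$,*
$$c\,(k+\log k\log n)\le\log\log M^*(n,k)\le C\,(k+\log k\log n).$$

For the sharp constant, define
$$\Lambda_\rho=\frac{\log k\,\log n}{\log(1/\rho^2)}.$$

**Theorem 2.** *Let $Z=X$. Suppose that $(X,Y)$ has maximal correlation $\rho\in(0,1)$ when $X\sim Q_Z$. Fix $\varepsilon>0$.*

*(a) If the alphabets are finite, then for all $k\ge C$ and $n\ge n_0(k)$,*
$$(1-\varepsilon)\Lambda_\rho\le\log\log M^*(n,k)\le(1+\varepsilon)\Lambda_\rho.$$

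*(b) Let $Q_Z=\mathcal N(0,S)$ and $Y=X+\mathcal N(0,1)$, so that $\rho^2=S/(1+S)$. Then, for all $n,k\ge C$,*
$$\frac k3+(1-\varepsilon)\Lambda_\rho\le\log\log M^*(n,k)\le\min\big\{Ck+(2+\varepsilon)\Lambda_\rho,\ Ck^2+(1+\varepsilon)\Lambda_\rho\big\}.$$

Part (a) allows zeros in $W_Y$. In part (b), the bounds agree asymptotically when $k\to\infty$ and $\log n\ge k^2$.

Finally, suppose that Alice and Bob hold $\ell$-bit strings, private coins, and the two halves of $n$ independent samples from $P_{XY}$. They exchange at most $k$ bits in any number of rounds. The last bit must say whether their strings are equal, with error at most $1/3$ on every input. Let $\ell^*(n,k)$ be the largest feasible $\ell$.

**Theorem 3.** *Let $P_{XY}$ be a finite source with positive entries that is not a product. Then, for all $n,k\ge C$,*
$$c\,(k+\log k\log n)\le\log\ell^*(n,k)\le C\,(k+\log k\log n).$$

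The proofs follow in Section VI.

*Remark 1.* Private coins alone solve equality with $O(\log\ell)$ bits. By Theorem 3, even $\ell^{c/\log\log\ell}$ noisy samples save at most a constant factor.

*Remark 2.* The lower bounds in Theorems 1 and 2 are achieved with perfect stealth, $\delta=0$.

## IV. Example: Reversely degraded channels

The example in [1] combines a link that reaches only Bob with a binary channel whose input Willie sees. We let the link carry $k$ bits and use the exposed channel $n$ times, with uniform $Q_Z$.

Suppose first that Bob's exposed channel is binary symmetric with crossover probability $p\in(0,\frac12)$. Then (1) holds with $s=\rho^2=(1-2p)^2$, and we obtain the following.

| Secret bits $k$ | Prefix-channel expression | $\log\log M^*$ |
|---|---|---|
| $\sqrt n$ | $O(\sqrt n)$ | $\Theta(\sqrt n)$ |
| $\log n$ | $O(\log n)$ | $\Theta(\log n\log\log n)$ |
| large constant | $O(1)$ | $(1\pm\varepsilon)\Lambda_\rho$ |

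Thus a key of fixed length supports messages whose length in bits is a polynomial in $n$. The degree of this polynomial is asymptotic to $\log k/\log(1/\rho^2)$.

In [1], the exposed channel erases with probability $\epsilon$. Theorem 1 does not cover this channel, but Theorem 2(a) does for $0<\epsilon<1$, with $\rho^2=1-\epsilon$. For the value $\epsilon=0.6866$ used there, the degree is asymptotically about $0.60\log_2k$.

## V. Auxiliary covering theorem

**Theorem 4.** *Fix $\rho\in(0,1)$ and $\eta,\varepsilon>0$. For $k\ge C$ and $n\ge2$, the set $\{PT_\rho:D(P\|\gamma)\le k\}$ has an $\eta$-net $\mathcal N$ with*
$$\log\log|\mathcal N|\le\min\big\{Ck+(2+\varepsilon)\Lambda_\rho,\ Ck^2+(1+\varepsilon)\Lambda_\rho\big\}.$$

For the proof, fix $\rho<\rho_1<\rho_2<1$ and $1<\omega<\rho_2^{-2}$ such that
$$(1+\varepsilon/4)\log\omega\ge\log(1/\rho^2).$$

### A. Smoothed vector fields under a perturbed Gaussian

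Let $\mathcal U=\{T_{\rho_2}u\ :\ u:\mathbb R^n\to\mathbb R^n,\ |u|\le1\}$, where $|\cdot|$ is the Euclidean norm. In the following lemma, the size $a$ of the perturbation is not multiplied by $\log n$. The trace argument is related to the threshold-rank bound of Arora, Barak and Steurer [14].

**Lemma 1.** *Let $a\ge k\ge2$ and $e^{-k/2}\le\sigma\le\frac12$. Let the probability measure $\bar Q$ be the sum of a measure of mass at most $e^{-k}$ and a measure $Q\le e^a\mathcal N(x,tI)$, where $0\le t\le1$. Then $\mathcal U$ contains a $C\sigma$-net of itself in $L^2(\bar Q)$ whose size has iterated logarithm at most*
$$\Gamma(a,\sigma):=Ca+C\log n+\Big(C+\frac{2\log n}{\log\omega}\Big)\log\frac1\sigma.$$

*Proof.* The case $t=0$ amounts to covering a ball in $\mathbb R^n$. For $t>0$, affine changes of the input and output variables reduce the problem to $Q=h\gamma$ with $h\le e^a$. The channel becomes $T=T_\vartheta$ with
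$$\vartheta^2=\frac{\rho_2^2t}{\rho_2^2t+1-\rho_2^2}\le\rho_2^2.$$

Put $G=\{Th\ge e^{-a}\}$ and $Q'=\mathbf 1_G(Th)\gamma\le e^a\gamma$. Define $A:L^2(Q')\to L^2(Q)$ by $Af=T(\mathbf 1_Gf)$. Its adjoint is $A^*f=T(hf)/Th$ on $G$. For $r\ge1$, Jensen's inequality gives
$$|Af|^r\le T(\mathbf 1_G|f|^r),\qquad |A^*f|^r\le e^a\,T(h|f|^r).$$
Apply (3) with $q=1+(p-1)/\rho_2^2$. Each of the two changes of measure costs a factor of at most $e^a$, so
$$\|A\|_{pr\to qr}\le e^{3a/r},\qquad\|A^*\|_{pr\to qr}\le e^{3a/r}.\tag{4}$$

Fix $p_0\ge2$ so large that $q\ge\omega p_0$ when $p=p_0$. A bounded number of applications of (4) with $r=1$ leads from $L^2$ to $L^{p_0}$. We continue with $p=p_0$ and $r=1,\omega,\omega^2,\dots$, for which the exponents $3a/r$ sum to at most $Ca$. Hence an alternating product $\Pi=A^*AA^*\cdots$ of
$$j\le C+\log n/\log\omega$$
factors maps $L^2$ into $L^n(Q')$ with norm at most $e^{Ca}$.

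Let $\kappa_x$ be the kernel of $A$ at $x$ with respect to $Q'$. Then $\|\kappa_x\|_1\le1$. The squared Hilbert–Schmidt norm of $T$ on $L^2(\gamma)$ is $(1-\vartheta^2)^{-n}$, so
$$\int\|\kappa_x\|_2^2\,dQ\le e^{2a}(1-\rho_2^2)^{-n}.$$
By interpolation, $\|\kappa_x\|_{n/(n-1)}\le\|\kappa_x\|_2^{2/n}$. Therefore $|A\Pi f(x)|\le e^{Ca}\|\kappa_x\|_2^{2/n}\|f\|_2$. The singular values $\sigma_i$ of $A$ thus satisfy
$$\sum_i\sigma_i^{2j+2}=\|A\Pi\|_{\rm HS}^2\le e^{Ca}\Big(\int\|\kappa_x\|_2^2\,dQ\Big)^{2/n}\le e^{Ca}.$$
The span $\mathcal H\subset L^2(Q)$ of the singular vectors with $\sigma_i\ge\sigma$ has dimension at most $e^{Ca}\sigma^{-2j-2}$.

For $|u|\le1$, write $Tu=Au+T(\mathbf 1_{G^c}u)$. The first term is within $\sigma$ of $\mathcal H^n$. The second has squared norm at most $\int_{G^c}Th\,d\gamma\le e^{-a}\le\sigma^2$. The measure $\bar Q-Q$ contributes at most $4\sigma^2$ to squared distances in $\mathcal U$.

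Take a maximal $C\sigma$-separated subset of $\mathcal U$ in $L^2(\bar Q)$. Its projection is a $\sigma$-separated subset of the unit ball of $\mathcal H^n$. It therefore has at most $(3/\sigma)^{n\dim\mathcal H}$ elements. $\square$

### B. Proof of Theorem 4

We construct a $9\eta$-net for small $\eta$, which suffices. Consider the randomly driven, damped oscillator in $\mathbb R^n$,
$$dq_\tau=v_\tau\,d\tau,\qquad dv_\tau=(-q_\tau-v_\tau+b_\tau)\,d\tau+\sqrt2\,dB_\tau,\qquad q_0=x,\quad v_0\sim\gamma,\tag{5}$$
where $b$ is a bounded adapted force.

For $b=0$, the process is linear and preserves $\gamma\otimes\gamma$. Hence
$$q_\tau\sim\mathcal N\big(\chi(\tau)x,\,(1-\chi(\tau)^2)I\big),\qquad\chi''+\chi'+\chi=0,\quad\chi(0)=1,\quad\chi'(0)=0.$$
The function $\chi$ vanishes at $\tau_*=4\pi/(3\sqrt3)$. At this time, the position has law $\gamma$ for every starting point. We run (5) on $[0,\tau_*]$.

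By Girsanov's theorem, two forces $b,b'$ with the same starting point give path laws satisfying
$$D(\mathbf P_b\|\mathbf P_{b'})=\frac14\,\mathbb E_b\int|b-b'|^2d\tau.\tag{6}$$
We use (6) in the same way as analyses of samplers with approximate drifts [15].

**Step 1: A list of distributions.** Let $C_0$ be a large constant. The accuracy $\sigma\in[k^{-2},\frac12]$ and the energy budget $E$ will be chosen in Step 4. Put $a=E/2+k$.

Suppose that $\int|b|^2d\tau\le E$ surely. Then $d\mathbf P_b/d\mathbf P_0$ has second moment at most $e^{E/2}$ under $\mathbf P_0$. It therefore exceeds $e^a$ with $\mathbf P_b$-probability at most $e^{-k}$. So the law of each $q_\tau$ satisfies the hypothesis of Lemma 1.

Divide $[0,\tau_*]$ into $nk^3$ equal intervals with endpoints $\tau_j$. Make the following choices in order.

1. Choose $x$ from a fixed $e^{-C_0k}$-net, of minimal size, of the ball of radius $C_0\sqrt{n+k}$.
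2. At time $\tau_j$, the earlier choices determine the law $\bar Q_j$ of $q_{\tau_j}$. Fix a net for this law from Lemma 1, multiply it by $C_0k$, and choose an element $b_j$. Use the force $b_j(q_{\tau_j})$ on the next interval. If this would raise $\int|b|^2d\tau$ above $E$, switch the force off permanently instead.
3. Choose $\theta$ from $(nk)^2$ equally spaced points of $[\rho,\rho_1]$, and pass $q_{\tau_*}$ through $T_\theta$.

Let $\mathcal O$ be the list of all resulting output laws. It does not depend on $P$. After enlarging the constants in $\Gamma$,
$$\log\log|\mathcal O|\le\Gamma(a,\sigma).\tag{7}$$
Since $\chi(\tau_*)=0$, every $O\in\mathcal O$ is at most $e^a\gamma$ after removal of mass at most $e^{-k}$.

Now fix $P$ with $D(P\|\gamma)\le k$ and a measurable test $g:\mathbb R^n\to[0,1]$. Put $\alpha=\int g\,d(PT_\rho)$. Steps 2–4 show that
$$\max_{O\in\mathcal O}\int g\,dO\ge\alpha-8\eta.\tag{8}$$

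**Step 2: A Gibbs measure that passes the test.** For $\theta\in[\rho,\rho_1]$, let
$$\varphi=\frac{2k}\eta\,T_\theta g,\qquad F(\theta)=\log\int e^\varphi d\gamma,\qquad R=e^{\varphi-F(\theta)}\gamma.$$
The variational formula for divergence, applied to $PT_{\rho/\theta}$, gives $F(\theta)\ge2k\alpha/\eta-k$. Consequently,
$$R\{T_\theta g\le\alpha-\eta\}\le e^{-k}.\tag{9}$$
We have $\theta\,\partial_\theta\varphi=x\cdot\nabla\varphi-\Delta\varphi$. Gaussian integration by parts gives $\theta F'(\theta)=\int|\nabla\varphi|^2dR$. Since $0\le F\le2k/\eta$, the mean value theorem provides a $\theta$ with
$$\int|\nabla\varphi|^2dR\le Ck.\tag{10}$$
Fix this $\theta$. As $D(R\|\gamma)\le2k/\eta$, we also have $\int|x|^2dR\le C(n+k)$.

Differentiating the Gaussian kernel bounds the gradient and the Hessian operator norm of $T_{\theta/\rho_2}g$ independently of $n$. Moreover, $\nabla T_\theta g=\rho_2T_{\rho_2}\nabla T_{\theta/\rho_2}g$. Hence $\nabla\varphi$ is $Ck$-Lipschitz and belongs to $C_0k\,\mathcal U$.

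**Step 3: A starting point.** With the force $b_\tau=\nabla\varphi(q_\tau)$, equation (5) is the kinetic Langevin diffusion with invariant law $R\otimes\gamma$. Draw $x$ from $R$ and apply Markov's inequality three times. This yields a point with $|x|^2\le C(n+k)$ from which
$$\Pr[T_\theta g(q_{\tau_*})\le\alpha-\eta]\le4e^{-k},\qquad\mathbb E\int|\nabla\varphi(q_\tau)|^2d\tau\le Ck.$$
Round $x$ to the net of Step 1. By Gronwall's inequality, this moves the path by at most $e^{Ck}e^{-C_0k}\le k^{-2}$. The path law $\mathbf P$ from the rounded point therefore satisfies
$$\mathbf P[T_\theta g(q_{\tau_*})\le\alpha-2\eta]\le4e^{-k},\qquad\mathbb E_{\mathbf P}\int|\nabla\varphi(q_\tau)|^2d\tau\le Ck.\tag{11}$$

**Step 4: Tracking the diffusion.** Start the construction of Step 1 at this point. At each time $\tau_j$, choose $b_j$ within $Ck\sigma$ of $\nabla\varphi$ in $L^2(\bar Q_j)$. Let $\mathbf Q$ be the law of the process that follows this construction until the switch-off time, and uses the force $\nabla\varphi$ afterwards.

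All forces are bounded by $Ck$, so $\mathbb E(|q_\tau|^2+|v_\tau|^2)\le C(n+k^2)$. Within one interval, it follows that
$$\mathbb E|\nabla\varphi(q_\tau)-\nabla\varphi(q_{\tau_j})|^2\le Ck^2\,\frac{n+k^2}{(nk^3)^2}\le Ck^2\sigma^2.$$
By (6),
$$D(\mathbf Q\|\mathbf P)=\frac14\,\mathbb E_{\mathbf Q}\int|b_\tau-\nabla\varphi(q_\tau)|^2d\tau\le C_1k^2\sigma^2,\tag{12}$$
where $C_1$ does not depend on $E$ or $\sigma$. We use two choices of parameters.

*First choice: $\sigma=c/k$ and $E=Ck$.* For small $c$, the divergence (12) is at most $\eta^2$, so $\mathrm{TV}(\mathbf Q,\mathbf P)\le\eta$.

One interval uses at most one unit of energy. A switch-off thus implies that $\int|\nabla\varphi|^2d\tau$ or $\int|b-\nabla\varphi|^2d\tau$ exceeds $E/8$. By (11) and (12), this has $\mathbf Q$-probability at most $3\eta$ when $E/k$ is large.

The constructed process therefore ends with $T_\theta g(q_{\tau_*})>\alpha-2\eta$, except with probability at most $4e^{-k}+\eta+3\eta\le5\eta$.

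*Second choice: $\sigma=c/\sqrt k$ and $E=\tau_*C_0^2k^2$.* Now the force is never switched off. For small $c$, the divergence (12) is at most $\eta k/2$. Data processing and (11) give
$$\mathbf Q[T_\theta g(q_{\tau_*})\le\alpha-2\eta]\le\frac{\eta k/2+\log2}{k-\log4}\le\eta.$$

In both cases, $\mathbb E\,T_\theta g(q_{\tau_*})\ge\alpha-7\eta$. Rounding $\theta$ to the grid changes the output law by at most $C(\sqrt n+k)/(nk)^2\le\eta$ in TV. This proves (8).

**Step 5: Mixing and soft covering.** Since (8) holds for every test $g$, the minimax theorem gives a mixture $\bar O$ of the finite list $\mathcal O$ with $\mathrm{TV}(PT_\rho,\bar O)\le8\eta$.

As in [12], draw $N=\lceil e^a/\eta^2\rceil$ independent components from this mixture. Apart from mass $e^{-k}$, each has a $\gamma$-density bounded by $e^a$. A variance bound shows that their average has expected TV distance at most $e^{-k}+\frac12\sqrt{e^a/N}\le\eta$ from $\bar O$.

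The uniform mixtures of $N$ members of $\mathcal O$ thus form a $9\eta$-net of size at most $|\mathcal O|^N$. By (7), its iterated logarithm is at most $a+C+\Gamma(a,\sigma)$. The two parameter choices give
$$Ck+C\log n+(2+\varepsilon/2)\Lambda_\rho\qquad\text{and}\qquad Ck^2+C\log n+(1+\varepsilon/4)\Lambda_\rho.$$
For large $k$, we have $C\log n\le\varepsilon\Lambda_\rho/2$. $\square$

## VI. Proofs of Theorems 1–3

### A. Achievability

Let $\rho\in(0,1)$ be the maximal correlation of $(X,Y)$. In Theorems 1 and 3, dependence gives $\rho>0$ and positivity gives $\rho<1$. Choose $a(X)$ and $b(Y)$ with mean zero, variance one and $\mathbb E[b(Y)|X]=\rho\,a(X)$. In the Gaussian case, they are linear.

For each small $\varepsilon>0$ and all large $n,k$, we construct a code with
$$\log\log M\ge k/3+(1-3\varepsilon)\Lambda_\rho.\tag{13}$$
It combines inner-product sketches in the spirit of [10], [11] with hashing [3].

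**Parameters.** Let $\lambda=\min(\lambda_1,\lambda_2)$ and $J=\min(\lfloor k/2\rfloor,\lfloor n^\varepsilon\rfloor)$. Let $d\ge1$ be the largest integer with $J\rho^{2d}\ge80000/\lambda$. Form $J$ disjoint blocks of positions, each made of $d$ groups of size $w=\lfloor n/(Jd)\rfloor\ge n^{1-2\varepsilon}$.

Within a block, let $\Phi(X)$ list the $N=w^d$ products of the $a(X_i)$ that take one position from each group. Define $\Psi(Y)$ likewise from $b$. Under i.i.d. inputs, both vectors have centered orthonormal entries, and $\mathbb E[\Psi|X]=\rho^d\Phi$.

**Messages.** For $v$ uniform on $\{\pm N^{-1/2}\}^N$,
$$\mathbb E\langle v,\Phi\rangle^4\le3\big(1+\mathrm{Var}(a^2)/w\big)^d\le6.$$
So at least half of these vectors satisfy $\mathbb E_X\langle v,\Phi\rangle^4\le12$. By Hoeffding's inequality and greedy selection, they contain a set $\mathcal V$ of size at least $\frac12e^{N/200}$ with pairwise inner products at most $0.1$.

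Put $L=2^{k-J}$. Another greedy selection gives $M\ge(|\mathcal V|^{\lambda/2}/2)^L$ words in $\mathcal V^L$ that pairwise agree in at most $\lambda L/2$ places. These words are the messages.

**Encoding.** The key consists of an index in $\{1,\dots,L\}$ and signs $t_1,\dots,t_J$. The index selects a vector $v$ from Alice's word. Let $f=\langle v,\Phi\rangle$, let $\bar f$ be $f$ clipped to $[-35,35]$, and put $\psi=(\bar f-\mathbb E\bar f)/70$.

Alice draws block $j$ with density $1+t_j\psi$ relative to the i.i.d. law $P_X$. She fills unused positions independently from $P_X$. Averaged over the signs, her input is exactly i.i.d., so $\delta=0$.

**Testing.** The same index selects $v'$ from Bob's word. He accepts if
$$\sum_jt_j\langle v',\Psi_j\rangle\ge0.55\,J\rho^d/70.$$
Given the index, the summands are independent and have variance at most one. Since $\mathbb E(f-\bar f)^2\le12/35^2<0.01$, each has mean $\rho^d(\langle v,v'\rangle\pm0.1)/70$. By Chebyshev's inequality, Bob decides whether $v=v'$ with error at most $40000/(J\rho^{2d})\le\lambda/2$. Both ID errors are thus at most $\lambda$.

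**Size.** We have $\log\log M\ge\frac k2\log2+d\log w-C$. If $J=\lfloor k/2\rfloor$, then $d\log w\ge(1-3\varepsilon)\Lambda_\rho$. Otherwise $n<k^{1/\varepsilon}$, so $\Lambda_\rho=O(\log^2k)$. Either way, (13) follows.

For Theorem 3, Alice draws the index privately. Given her source block, she draws $t_j$ with probability $(1+t_j\psi)/2$, and she sends the index and the signs. The joint law is the same as above. We reserve one bit for Bob's answer.

### B. From nets to converses

In any code, the laws of $(K,Y^n)$ under two different messages have TV distance at least $1-\lambda_1-\lambda_2$. For each message,
$$D(P_{Z^n|K}\|Q_Z^n|P_K)\le k+\delta.$$
Hence, except with probability $\eta$ over $K$, the conditional divergence is at most $k'=(k+\delta)/\eta$.

Suppose that $\mathcal N$ is an $\eta$-net of
$$\mathcal S=\{PW_Y^n:D(PW_Z^n\|Q_Z^n)\le k'\}.$$
Quantize $P_K$ to accuracy $\eta$, and choose a point of $\mathcal N$ for each value of $K$. This gives a $3\eta$-net of the joint laws with at most $(C2^k|\mathcal N|)^{2^k}$ elements. If $6\eta<1-\lambda_1-\lambda_2$, different messages need different net points. Thus
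$$\log\log M^*\le Ck+\log\log|\mathcal N|.\tag{14}$$

In Theorem 2(b), rescaling the input and output turns $W_Y^n$ into $T_\rho$. Theorem 4 and (14) give the upper bound, since $\log k'=\log k+O(1)$.

### C. Converse of Theorem 1

Partition $\mathbb R$ into intervals $I_y$ of Gaussian measure $\nu(y)$. For standard Gaussians $G,G'$ with correlation $r$, put
$$H_r(y'|y)=\Pr[G'\in I_{y'}\mid G\in I_y].$$
Then $\nu H_r=\nu$, and $H_r$ tends to the identity as $r\to1$. Since $W_Y$ is positive, $W'=W_YH_r^{-1}$ is a channel for $r$ near one.

We claim that $D(qW'\|\nu)\le(1+o(1))D(qW_Y\|\nu)$ as $r\to1$, uniformly in $q$. This follows from $qW'-\nu=(qW_Y-\nu)H_r^{-1}$ and the identity
$$D(p\|\nu)=\int_0^1(1-t)\sum_y\frac{(p(y)-\nu(y))^2}{(1-t)\nu(y)+tp(y)}\,dt,$$
whose denominators stay bounded away from zero.

Fix $r<1$ for which this factor is at most $1/s$. Then $W'$ satisfies (1) with constant one. By (2), every input in the definition of $\mathcal S$ has $D(PW'^n\|\nu^n)\le k'$.

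Lift $PW'^n$ to $\mathbb R^n$ by replacing each letter $y$ with a Gaussian conditioned on $I_y$. The lift has the same divergence from $\gamma$. Applying $T_r$ and quantizing gives exactly $PW_Y^n$. Theorem 4 therefore yields an $\eta$-net of $\mathcal S$ with
$$\log\log|\mathcal N|\le C(k+\log k\log n).\tag{15}$$
Together with (14), this proves Theorem 1. $\square$

### D. Converse of Theorem 2(a)

We reduce to Theorem 4 by regularity and invariance, following the approach of [17]. Write $\mu=Q_Z$, and delete letters of zero probability under $\mu$ or $\nu$. Here $k$ is fixed and $n\to\infty$.

Take an orthonormal basis $1,a_1,a_2,\dots$ of $L^2(\mu)$ with $\mathbb E[a_j(X)|Y]=r_jb_j(Y)$ and $0\le r_j\le\rho$. The $b_j$ with $r_j>0$ are centered and orthonormal. Functions on $\mathcal X^n$ are multilinear polynomials in the $a_j(X_i)$. The *influence* of position $i$ is the sum of the squared coefficients of the monomials involving it.

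We use the following consequence of the invariance principle [16]. Fix the one-letter distribution, bounds on the degree and the $L^2$ norm, and $\eta>0$. There is a $\tau>0$, independent of $n$, with the following property. If all influences of a polynomial $p$ are at most $4\tau$, then
$$|\mathbb E\,\zeta(p)-\mathbb E\,\zeta(\tilde p)|\le\eta\qquad\text{for all 1-Lipschitz }\zeta.\tag{16}$$
Here $\tilde p$ is the same polynomial in independent standard Gaussians.

Fix $\rho'\in(\rho,1)$, and put $r=\rho/\rho'$ and $L=e^{(k'+1)/\eta}/\eta$. Choose $d_0$ with $r^{d_0}L\le\eta$. Choose $\tau$ so that (16) holds for degree $d_0$ and norm $2L$, for both the $a_j$ and the $b_j$.

**Regularity.** Let $D(P\|\mu^n)\le k'$. Let $f$ be the density of $P$, set to zero where it exceeds $\eta L$. This removes mass at most $\eta$.

For a set $H$ of positions, call $x_H$ *bad* if the part of $f(x_H,\cdot)$ of degree at most $d_0$ has an influence above $\eta^2\tau$. Start with $H=\emptyset$. While the bad values have $\mu$-probability above $1/L$, add one offending position for each of them.

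Let $f_S$ be the part of $f$ involving exactly the positions in $S$. Each round increases $\sum_S2^{-|S\setminus H|}\|f_S\|_2^2$ by at least $2^{-d_0}\eta^2\tau/L$. This sum is at most $L^2$, so the process stops with $|H|$ bounded independently of $n$.

Discard the bad $x_H$ and those with $w(x_H):=\mathbb Ef(x_H,\cdot)<\eta$. This removes mass at most $2\eta$. Each remaining $f_*=f(x_H,\cdot)/w(x_H)$ is a probability density bounded by $L$.

**Transfer.** Multiply the degree-$j$ part of $f_*$ by $r^j$. This is an averaging operation, so the result takes values in $[0,L]$. Its truncation $p$ to degree $d_0$ is within $\eta$ of it in $L^2$, and has influences at most $\tau$.

Apply (16) with $\zeta$ equal to the distance from $[0,L]$. Clipping and normalizing $\tilde p$ then gives a $\gamma$-density $F\le2L$ with $\|F-\tilde p\|_1\le4\eta$. Label $f_*$ by a point near $T_{\rho'}F$ in the net of Theorem 4, taken in dimension $n|\mathcal X|$ with divergence bound $\log(2L)=O(k)$.

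Let $A$ substitute $(r_j/r)b_j$ for $a_j$. It is an $L^2$ contraction, so the output density of $f_*$ is within $\eta$ of $Ap$. Since $r_j/r\le\rho'$, the Gaussian version $\tilde A$ is $T_{\rho'}$ followed by further Gaussian noise.

If two densities have the same label, their polynomials therefore satisfy $\|\tilde A(\tilde p_1-\tilde p_2)\|_1\le12\eta$. By (16), $\|A(p_1-p_2)\|_1\le13\eta$. Their outputs are thus within $15\eta$ in $L^1$.

**Counting.** Record $H$, the discarded values, the quantized weights $w$, and one label for each remaining $x_H$. This determines $PW_Y^n$ up to an absolute multiple of $\eta$. After rescaling $\eta$, we obtain a net of $\mathcal S$ with
$$\log\log|\mathcal N|\le(1+\varepsilon/2)\,\frac{(\log k+C)\log n}{\log(1/\rho'^2)}+O_k(1).$$
Take $\rho'$ close to $\rho$, then $k$ large, and then $n$ large. Inequality (14) completes the proof. $\square$

### E. Converse of Theorem 3

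Since $P_{XY}$ is positive, it can be obtained from another positive pair $V=(X',Y')$ by adding a little independent noise of full support to each component. Indeed, the inverse of sufficiently weak noise preserves positivity. Then $X-V-Y$ is a Markov chain, and the channel $W$ from $(X,Y)$ to $V$ has positive entries.

Let $K$ be the transcript, and let $P_{mm'}$ be the law of $(K,V^n)$ on inputs $(m,m')$. We have $I(K;X^nY^n)\le k$. Apply Sections VI-B and VI-C to $W$, with the pair $(X,Y)$ as both the channel input and Willie's output. Data processing takes the place of (2). By (15), the laws $P_{mm}$ have a $0.02$-net whose iterated logarithm is at most $C(k+\log k\log n)$.

It remains to show that these laws are separated. We use the argument of [18]. The rectangle property of protocols and conditional independence give
$$P_{mm'}(\kappa,v)=P_V^n(v)\,\alpha_m(\kappa,v)\,\beta_{m'}(\kappa,v).$$
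Write $\mathsf B(P,P')=\sum\sqrt{PP'}$. The inequality of arithmetic and geometric means yields
$$2\,\mathsf B(P_{mm},P_{m'm'})\le\mathsf B(P_{mm},P_{m'm})+\mathsf B(P_{mm'},P_{m'm'}).$$
For $m\ne m'$, each pair on the right has TV distance at least $1/3$. Each term is thus at most $\sqrt{8/9}$. Hence
$$\mathrm{TV}(P_{mm},P_{m'm'})\ge1-\sqrt{8/9}>0.05.$$
So $2^\ell$ is at most the size of the net. $\square$

## VII. Conclusion

When Willie has the better channel, Theorem 1 splits the value of a secret key for ID into two terms. The term of order $k$ is the one that common randomness provides. The term of order $\log k\log n$ comes from weak correlations between polynomials of degree about $\log k$. No code does better by more than a constant factor in $\log\log M$. When Willie sees the input and the block is long, Theorem 2 gives the exact coefficient of the second term.

We have not determined the coefficient of $k$, so these results do not decide the gap between the linear-scale bounds in [1]. For the Gaussian channel with $k\ll n$, it is natural to expect
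$$\log\log M^*\sim\frac{k\log2}{1-\rho^2}+\Lambda_\rho.$$
Proving this would require a finer account of the information carried by the starting point in (5). Theorem 1 also leaves open channels with zero entries, and channels for which (1) holds only with $s=1$.
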